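# A Three-Variable Proof that Factor Graphs Strictly Subsume Directed and Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Frey's extended factor graphs form a strict superset of Bayesian networks (BNs) and Markov random fields (MRFs), both in the conditional independencies and in the factorizations that they express. We give a short, self-contained proof of this theorem. The inclusion of BNs follows by choosing a shortest unblocked path, and the inclusion of MRFs is immediate. Strictness, in both senses, follows from one example: two fair bits and a third variable that records them. Its factor graph is a single path, and no example with fewer variables has independencies beyond the reach of MRFs. One observation excludes all BNs and MRFs at once, and it applies unchanged to the mixture-of-experts model. Separately, we show that Frey's independence rule fails on some factor graphs, and we prove it correct on a class containing every graph used in the theorem.*

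## 1 INTRODUCTION

Bayesian networks (BNs) and Markov random fields (MRFs) each express patterns of conditional independence that the other cannot (Pearl 1988). Frey (2003) brought the two together by adding directed edges and a path-blocking rule to factor graphs (Kschischang, Frey and Loeliger 2001). His main result is that every BN and every MRF has an equally expressive factor graph, while some factor graphs have no equally expressive BN or MRF.

Frey obtains the inclusions from two reversible conversions and leaves the comparison of the blocking rules to the reader. For strictness he uses the mixture-of-experts model (Jacobs et al. 1991), whose factor graph has four variables and a loop. He traces its paths under four sets of observations and compares the outcome with one BN and one MRF. Another route goes through the four-variable chain graph $a\to c-d\leftarrow b$ (Lauritzen 1996). Frey's factor graph for it uses a normalizing function and a third kind of edge, and BNs and MRFs are excluded by separate arguments (Gutmann 2022, Exercise 5.9).

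The proof given here uses the one place where the rules differ. In a BN or an MRF, a path $x,z,y$ cannot be blocked both when nothing is observed and when $z$ is observed. In a factor graph, a path through $z$ can be. So it is enough to draw that path and put a distribution on it.

The ingredients have earlier sources. The conversions are Frey's. The obstruction is the smallest case of *weak transitivity* (Pearl 1988), studied as singleton-transitivity by Sadeghi (2017). The distribution that we use is a folklore counterexample to that property. Our contribution is to notice that it has an exact directed factor graph, and to obtain a complete proof that invokes no earlier theorem. For other formalisms, agreement with the BN rule is proved by Fritz and Klingler (2023), for string diagrams, and by Garrabrant et al. (2024), who also show that their factored spaces are more expressive than BNs.

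In the next section, we state the theorem and prove the two inclusions. Then we prove strictness, which completes the proof at the end of Section 3.1, and we apply the same reasoning to the mixture-of-experts model. We close with a separate discussion of when the blocking rule can be trusted.

## 2 FACTOR GRAPHS CONTAIN BNs AND MRFs

**Extended factor graphs.** A factor graph is a finite bipartite graph on variables and nonnegative functions. Each function depends only on its neighbors, and the joint distribution is proportional to the product of the functions. An edge is either undirected or an arrow, and directed cycles are forbidden. The graph is *directed* if all its edges are arrows.

A directed factor graph must be locally normalized: in each connected piece formed by the function-to-variable arrows, the product of the functions sums to 1 over the variables of that piece. (Frey also permits auxiliary normalizing functions, which we never need. For continuous variables, read sums as integrals.)

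**The blocking rules.** A *path* may ignore the directions of edges but does not repeat a node. A *collider* on a path is a node at which two arrows of the path meet head to head. Every node counts as its own descendant. Given a set $S$ of observed variables, Frey's rule says that a path between two unobserved variables is *blocked* if

1. it contains a variable in $S$, or
2. it contains a collider, either a variable or a function, with no descendant in $S$.

Otherwise the path is *open*. The rule for BNs, d-separation, is the same except that Cond 1 applies only to non-colliders. In an MRF there are no colliders, and only Cond 1 remains.

For disjoint sets of variables $A$, $B$ and $S$, with $A$ and $B$ nonempty, a graph *expresses* $A\perp B\mid S$ if every path from $A$ to $B$ is blocked. What a graph expresses is therefore determined by what it expresses about pairs of variables.

**Theorem (Frey 2003).** *For every BN and every MRF, there is a factor graph on the same variables that has the same factorization and expresses exactly the same independencies. The converse fails: there is a directed factor graph that expresses exactly the independencies of its distribution, such that no BN or MRF on its variables has the same independencies or the same factorization.*

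The sum-product algorithm takes as input only the functions and their arguments. Preserving the factorization is thus all that is needed for this one algorithm to apply to both kinds of model.

### 2.1 From BNs to Factor Graphs

For each variable $v$ of a BN, let $f_v$ be the conditional distribution of $v$ given its parents. Draw $f_v\to v$, and draw $u\to f_v$ for each parent $u$. Shrinking every pair $\{f_v,v\}$ to a point gives back the BN. The factor graph has no directed cycles, is locally normalized, and has the same factorization as the BN.

Fix $S$ and two unobserved variables $a$ and $b$. Call a path from $a$ to $b$ in the factor graph *tidy* if it uses the arrow $f_v\to v$ whenever it contains both $f_v$ and $v$. Shrinking matches the tidy paths one-to-one with the paths from $a$ to $b$ in the BN. Consider a variable $v$ on the BN path.

- If $v$ is a collider, the tidy path has a collider at $f_v$ and misses $v$. Both paths are blocked there exactly when $v$ has no descendant in $S$.
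- Otherwise, the tidy path contains $v$ and has no collider at $f_v$ or $v$. Both paths are blocked there exactly when $v\in S$.

It remains to note that *a shortest open path is tidy*. If an open path contains $f_v$ and $v$ but not the arrow between them, replace the stretch from one to the other by that arrow. This adds no variable. It also adds no collider, because $f_v$ now has an outgoing arrow on the path and $v$ has only one incoming arrow in the whole graph. The result is a shorter open path.

So $a$ and $b$ are joined by an open path in one graph if and only if they are in the other.

### 2.2 From MRFs to Factor Graphs

For each maximal clique of an MRF, join its potential function to its variables by undirected edges. The factorization is unchanged. Neither graph has colliders, so each expresses $a\perp b\mid S$ exactly when $a$ and $b$ are disconnected after $S$ is deleted. Two variables are adjacent in the MRF exactly when they share a function, so the two graphs agree.

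## 3 THE CONTAINMENT IS STRICT

**A pattern that BNs and MRFs cannot have.** Let $x$, $y$ and $z$ be three of the variables. No BN or MRF has all of the following properties.

- (i) It expresses $u\perp v$ for all distinct variables $u,v$ other than $z$.
- (ii) It expresses neither $x\perp z$ nor $y\perp z$.
- (iii) It expresses $x\perp y\mid S$ for some $S$ containing $z$.

A single edge is never blocked, so by (i) every edge meets $z$. By (ii), $x$ and $y$ are not isolated, so $x,z,y$ is a path. By (i) it is blocked when nothing is observed, so $z$ is a collider and the graph is a BN. The path is then open whenever $z$ is observed, contradicting (iii).

### 3.1 Two Bits and Their Record

Let $x$ and $y$ be independent fair bits, and let $z=(z_1,z_2)$ be the four-valued variable $(x,y)$. Writing $[\,\cdot\,]$ for an indicator, we have

$$P(x,y,z)=p(x)\,q(y)\,f(x,z)\,g(y,z),\qquad p=q=\tfrac12,\quad f=[z_1=x],\quad g=[z_2=y].$$

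Since $\sum_z fg=1$, this gives the locally normalized directed factor graph

$$p\to x\to f\to z\leftarrow g\leftarrow y\leftarrow q .$$

The only path from $x$ to $y$ is blocked at $z$, by Cond 1 if $z$ is observed and by Cond 2 if it is not. So the graph expresses $x\perp y$ and $x\perp y\mid z$. Both are true, the second because $x$ and $y$ are constant given $z$.

Every other statement has $z$ on one side and $x$ or $y$ on the other. None of these is expressed, since $x\to f\to z$ and $y\to g\to z$ are never blocked. None is true, since $z$ reveals each bit, while the other bit says nothing about it.

Thus the graph expresses exactly the independencies of $P$. It has properties (i)–(iii), so no BN or MRF expresses the same ones. Finally, it has four functions, whereas a BN on three variables has three conditional distributions and an MRF has at most three maximal cliques. This completes the proof of the theorem. ∎

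### 3.2 Remarks on the Example

Three variables are necessary to obtain new independencies. On two variables the only statement is $x\perp y$, and an MRF can express it or omit it.

Zero probabilities are not necessary. Let $z_1$ and $z_2$ be copies of $x$ and $y$, flipped independently with probability $1/3$. Then $(x,z_1)$ and $(y,z_2)$ are independent pairs of correlated bits. The distribution is strictly positive, and its factor graph and independencies are unchanged.

### 3.3 The Mixture-of-Experts Model

The same pattern accounts for Frey's example. Its variables are two inputs $c_0,c_1$, a binary switch $m$ and an output $z$. Each of $c_0,c_1,m$ receives an arrow from its prior. For $i=0,1$, the function $f_i$ equals $P(z|c_i)$ if $m=i$ and equals 1 otherwise. Its arrows are $c_i\to f_i\leftarrow m$ and $f_i\to z$.

A path between two of $c_0,c_1,m$ leaves both ends by outgoing arrows, so it has a collider at $f_0$, $f_1$ or $z$. It is therefore blocked whenever $z$ is unobserved. The paths $c_i\to f_i\to z$ are never blocked, and every path from $c_0$ to $c_1$ contains $m$ or $z$. So (i)–(iii) hold with $x=c_0$, $y=c_1$ and $S=\{m,z\}$, and no BN or MRF expresses the same independencies.

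Frey adds that this graph captures all the independencies of the model, which we can also confirm. Statements that do not mention $z$ are true because $c_0,c_1,m$ are mutually independent. The statement $c_0\perp c_1\mid\{m,z\}$ is true because the product splits once $m$ and $z$ are fixed. Any other statement contains one of the pairs below. For each pair we give an open path, and we show dependence in the instance $z=c_m$ with binary inputs, $P(m=1)=P(c_0=1)=1/2$ and $P(c_1=1)=1/3$.

- *$c_i$ and $z$*, joined by $c_i\to f_i\to z$. Take $m=i$ if $m$ is observed. Changing $c_i$ from 0 to 1 raises the probability that $z=1$.
- *$m$ and $z$*, joined by $m\to f_0\to z$. Take $c_0=1$ and $c_1=0$ where observed. The probability that $z=1$ is at least $1/2$ for $m=0$ and at most $1/3$ for $m=1$.
- *$c_i$ and $m$, with $z$ observed*, joined by $c_i\to f_i\leftarrow m$. Set all observed variables to 1. The events $c_i=0$ and $m=i$ are each possible, but not together.
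- *$c_0$ and $c_1$, with only $z$ observed*, joined by $c_0\to f_0\leftarrow m\to f_1\leftarrow c_1$. Given $z=1$, either input can be 0, but not both.

## 4 WHEN THE BLOCKING RULE CAN BE TRUSTED

Nothing above depends on this section. We include it because Frey offers his rule, without proof, for all extended factor graphs, and in that generality it is incorrect.

### 4.1 A Counterexample

Take binary variables and the graph

$$x\leftarrow f\to z\leftarrow g\to y,\qquad f=\tfrac12[x=z],\quad g=[y=z].$$

The product $fg$ sums to 1 over $x,y,z$, as the general normalization condition requires (Frey 2003, Section 3.1). With nothing observed, Cond 2 blocks the path at $z$, so the graph expresses $x\perp y$. Yet $x$ and $y$ are the same fair bit.

### 4.2 Functions with at Most One Child

Suppose that a factor graph meets two conditions, as every graph in Sections 2 and 3 does.

- Each function has either only undirected edges, or only arrows, exactly one of which is outgoing.
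- Each variable with an incoming arrow has no undirected edges, and the product of its parent functions sums to 1 over that variable.

*Then every statement $A\perp B\mid S$ that the graph expresses is true.* The proof adapts the ancestral-set method of Lauritzen et al. (1990). Related diagrammatic proofs for BNs are given by Fritz and Klingler (2023) and Di Guardia et al. (2026).

**Summing out.** Let $W$ consist of the nodes with a descendant in $A\cup B\cup S$, the variables with no incoming arrow, and the functions with no arrows. This set contains the parents of each of its nodes and the neighbors of each of its functions. So the functions outside $W$ are exactly the parents of the variables outside $W$.

Sum out those variables, taking descendants before their ancestors. When its turn comes, a variable appears only in its parent functions, whose product sums to 1. Hence the marginal distribution of the variables in $W$ is proportional to the product of the functions in $W$.

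**Disconnecting.** Suppose that some path from $A$ to $B$ lies in $W\setminus S$, and choose such a path $\pi$ with the fewest colliders. Since $\pi$ is blocked, it has a collider $c$ with no descendant in $S$. As $c$ lies in $W$ and has incoming arrows, it has a descendant in $A\cup B$. By symmetry, let this be $a\in A$. A directed path $\delta$ from $c$ to $a$ lies in $W\setminus S$.

Let $w$ be the last node of $\delta$ that lies on the part of $\pi$ from $c$ to its end in $B$. Go from $a$ backward along $\delta$ to $w$, and then along $\pi$ to that end. This is a path in $W\setminus S$ with no collider up to and including $w$. All its colliders are colliders of $\pi$ beyond $c$, contradicting the choice of $\pi$.

**Splitting the product.** Let $C$ be the union of the connected components of $W\setminus S$ that meet $A$. We have shown that $C$ misses $B$. Functions in $C$ involve only variables in $C\cup S$, and the other functions in $W$ involve no variable in $C$. Given $S$, the variables in $C$ are therefore independent of the other variables in $W\setminus S$. In particular, $A\perp B\mid S$. ∎

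## 5 CONCLUSIONS

Factor graphs contain BNs because a shortest open path passes through each pair $\{f_v,v\}$ at most once. They contain MRFs because sharing a clique is the same as being adjacent. They exceed both because a path can be blocked at a variable whether or not that variable is observed, and two bits together with their record realize this pattern exactly. The blocking rule needs care when a function with several children shares one of them with another function, but the theorem uses no such graph.
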